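\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Exact multiplicative controllability of the semilinear wave equation through positive states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a damped or undamped wave equation on a smooth bounded domain of $\R^n$, with Dirichlet conditions, a multiplicative control $v(x,t)$ and a pointwise, locally Lipschitz nonlinearity vanishing at zero. We prove that any nonzero state can be steered exactly to any other one as soon as the time exceeds the maximum of the sum of the distances to their supports. For $n=1$ this holds in the whole energy space, with $L^2$ controls. For $n\ge2$ it holds for sufficiently regular states and smooth damping, with bounded controls, and we show that it fails in the energy space of the disc. The time is optimal if one of the states has full support. The resulting uniform time, twice the diameter, is optimal in convex domains with smooth damping. Without damping, the control can be confined to any region satisfying a geometric control condition, provided the nonlinearity vanishes outside that region.
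\end{abstract}

{\bf Keywords}: Multiplicative control, semilinear wave equation, exact controllability, minimal time, positive solutions.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. We are concerned with the system
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
w_{tt}=\Delta w+v(x,t)w-h(x)w_t+f(x,t,w) & \text{in } Q=\Omega\times(0,T),\\
w=0 & \text{on } \partial\Omega\times(0,T),\\
(w,w_t)(0)=y_0 & \text{in } \Omega,
\end{array}\right.
\end{equation}
in which the real coefficient $v$ is the control and $f(x,t,0)=0$. The state $(w,w_t)$ lies in $H=H_0^1(\Omega)\times L^2(\Omega)$. The zero state can be neither left nor reached. We ask whether any two other states can be joined exactly, and how long this takes.

The subject goes back to Ball, Marsden and Slemrod \cite{bms}. Khapalov \cite{kha06,kha10} studied the approximate reachability of equilibrium-like states of a string. Our starting point is the work of Ouzahra \cite{ouz19}, which follows \cite{ouz14}. Theorem 3 of \cite{ouz19} gives approximate steering, in a large time depending on the accuracy, to targets $(\theta_1,\theta_2)$ for which $(\Delta\theta_1+f(\theta_1))/\theta_1$ and $\theta_2/\theta_1$ are bounded. It requires an observability inequality for the damping and a sign condition linking $f$ to the target. For $n=1$, Theorems 4 and 6 of \cite{ouz19} give exact steering to certain states $(\theta_1,0)$ under further controllability assumptions.

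Other results concern finitely many scalar controls. Beauchard \cite{bea} obtained local exact controllability of a string. On the torus, Pozzoli \cite{poz} and Beauchard, Perrin and Pozzoli \cite{bpp} obtained global approximate controllability. For $n\le2$, the minimal time is identified in \cite{bpp} as the radius of the largest ball on which the initial state vanishes. For $n\ge3$, that paper obtains small time if the zero set of the initial state is negligible, and large time otherwise, under some regularity assumptions.

Here we keep the controls $v(x,t)$ of \cite{ouz19} and prove global \emph{exact} controllability in every dimension. Let $d$ be the geodesic distance of $\Ob$. Theorem \ref{main} states that a nonzero state $y_0$ can be steered to a nonzero state $y_1$ at every time
\begin{equation}\label{Tstar}
T>T^*(y_0,y_1):=\max_{x\in\Ob}\big(d(x,\supp y_0)+d(x,\supp y_1)\big).
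\end{equation}
No damping is needed, $f$ obeys no sign or growth condition, and the target obeys no structural condition. For $n=1$ the states are arbitrary in $H\setminus\{0\}$. For $n\ge2$ we take $h$ smooth and compatible states in $H^{k+1}\times H^k$, $k>n/2+1$. Theorem \ref{time} shows that $T^*$ cannot be lowered in general, and Theorem \ref{disc} shows that some extra regularity is necessary when $n=2$. Theorem \ref{local} deals with controls supported in a subregion, for $h=0$ and $f$ vanishing outside it.

Two features of \cite{ouz19} are not covered. That paper allows nonlocal maps $f:L^2(\Omega)\to L^2(\Omega)$, and its approximate result allows $y_0\in H$ and $h\in L^\infty(\Omega)$ also for $n\ge2$.

We borrow from \cite{ouz14,ouz19} the idea of dividing an additive control by the state, and from \cite{bpp} that of passing through positive states. In \cite{bpp}, positivity in optimal time comes from the positivity of the fundamental solution, which is special to low dimensions. We use instead the elliptic maximum principle: a localized source $e^{mt}g(x)$, with $g\ge0$ and $m$ large, makes the solution positive in almost all of its domain of influence. This works in any dimension, with damping, and up to a curved boundary. We apply it forward from $y_0$ and backward from $y_1$, and interpolate between the two trajectories where both are positive.

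Section II sets up the problem and constructs the positive trajectories. Section III contains the controllability theorems, the optimality results and an example.

\section{Reaching positive states}

\subsection{Preliminaries}

The following assumptions are in force throughout.

\medskip\noindent
$(\mathcal P_1)$: $h\in L^\infty(\Omega)$ if $n=1$, and $h\in C^\infty(\Ob)$ if $n\ge2$. The sign of $h$ is arbitrary.

\smallskip\noindent
$(\mathcal P_2)$: $f(x,t,s)$ is measurable, $f(x,t,0)=0$, and $f$ is Lipschitz in $s$ on bounded subsets of $\R$, uniformly in $(x,t)$.

\medskip
We write $Lw=w_{tt}+hw_t-\Delta w$ and $\rho(x)=\dist(x,\partial\Omega)$. The distance $d(x,x')$ is the infimum of the lengths of paths in $\Omega$, extended to $\Ob$ by continuity, and $D=\max d$. Supports of states are taken in $\Ob$. The operator $A(w_1,w_2)=(w_2,\Delta w_1-hw_2)$, with domain $(H^2\cap H^1_0)\times H_0^1$, generates a group $S(t)$ on $H$. We fix an integer $k>n/2+1$ and define the spaces of states and controls by
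\[
X=H,\quad \mathcal U=L^2(Q)\quad\text{if } n=1;\qquad
X=\mathcal D(A^k),\quad \mathcal U=L^\infty(Q)\quad\text{if } n\ge2.
\]
For $n\ge2$, $X$ is the closed subspace of $H^{k+1}\times H^k$ defined by the usual compatibility conditions. It contains the compactly supported elements of $H^{k+1}\times H^k$, and it embeds in $C^2(\Ob)\times C^1(\Ob)$.

The \emph{energy class} is $C([0,T];H_0^1)\cap C^1([0,T];L^2)$. Solutions of \eqref{wave} are bounded functions of this class; boundedness need not be required if $f$ is globally Lipschitz. By Gronwall's inequality there is at most one solution for each $v\in\mathcal U$.

We call a bounded function $w$ of the energy class \emph{admissible} if $Lw=qw$ for some $q\in\mathcal U$. Such a function is the solution of \eqref{wave} for the control
\begin{equation}\label{control}
v=q-\frac{f(x,t,w)}{w}\,{\bf 1}_{\{w\ne0\}}\in\mathcal U .
\end{equation}
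Conversely, every solution of \eqref{wave} satisfies $Lw=qw$ with $q\in\mathcal U$. This linear equation is well posed in both directions of time, which is why the zero state must be excluded. Reversing time replaces $h$ by $-h$ and $(w_1,w_2)$ by $(w_1,-w_2)$, and it maps $X$ onto the corresponding space for $-h$. Hence all our constructions can also be run backward.

The first lemma provides cut-off functions suited to the boundary. Set $[L,\chi]z=L(\chi z)-\chi Lz$.

\begin{lem}\label{cut}
(i) The set $\mathcal N=\{\psi\in C^\infty(\Ob):\partial_\nu\psi=0\text{ on }\partial\Omega\}$ is dense in $C(\Ob)$.

(ii) Let $n\ge2$, and let $\chi\in C^\infty(\overline Q)$ satisfy $\chi(\cdot,t)\in\mathcal N$ for all $t$. Suppose that $z=0$ on $\partial\Omega\times[0,T]$, and that $(z,z_t)(t)$ is bounded by $M$ in $C^2\times C^1$ on a fixed neighborhood of $\supp\chi$. Then $|[L,\chi]z|\le C_\chi M\rho$.
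\end{lem}

\begin{proof}
The algebra $\mathcal N$ contains the constants, $C_c^\infty(\Omega)$, and an extension of each smooth function on $\partial\Omega$. So (i) follows from the Stone--Weierstrass theorem. For (ii), the function
\[
[L,\chi]z=(L\chi)z+2\chi_tz_t-2\nabla\chi\cdot\nabla z
\]
is bounded by $C_\chi M$ in $C^1(\Ob)$ at each time. It vanishes on $\partial\Omega$, where $z=z_t=0$, $\nabla z$ is normal and $\nabla\chi$ is tangential.
\end{proof}

Next comes a lower bound of the type found by Varadhan \cite{var}. We include a proof because we need it up to the boundary.

\begin{lem}\label{ell}
Let $0\le g\in C_c^\infty(\Omega)$ with $g(x_0)>0$. For $m>\|h\|_\infty$, let $p_m\in H_0^1(\Omega)$ solve
\[
(m^2+mh-\Delta)p_m=g.
\]
Then for every $\epsilon>0$ and all sufficiently large $m$,
\[
p_m(x)\ge\rho(x)\,e^{-m(d(x,x_0)+\epsilon)}\qquad\text{for all }x\in\Omega.
\]
\end{lem}

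\begin{proof}
Put $\mu=m+\|h\|_\infty$, with $m\ge1$. The maximum principle gives $p_m\ge0$, and so $(\mu^2-\Delta)p_m\ge g$.

Let $0<r<R$, $B(y,R)\subset\Omega$ and $\kappa=\mu+(n-1)/r$. In $B(y,R)$ the function $b(x)=e^{-\kappa|x-y|}-e^{-\kappa R}$ satisfies $e^{-\kappa R}(R-|x-y|)\le b\le1$. It vanishes for $|x-y|=R$, and $\Delta b\ge\mu^2b$ for $r<|x-y|<R$. By comparison, for $a>0$,
\begin{equation}\label{barrier}
p_m\ge a\text{ in }B(y,r)\quad\Longrightarrow\quad p_m(x)\ge a\,e^{-\kappa R}(R-|x-y|)\text{ in }B(y,R).
\end{equation}
In particular $p_m\ge are^{-\kappa R}$ in $B(y',r)$ whenever $|y'-y|\le R-2r$.

Fix $\gamma\in(0,1)$. By the interior ball condition there is $R_0\le\gamma$ such that every $x\in\Omega$ lies in a ball $B(y,R_0)\subset\Omega$ with $R_0-|x-y|=\min(\rho(x),R_0)$. The centers $y$ belong to the compact set $\{\rho\ge R_0\}$. Covering it by finitely many balls of radius $R_0/4$, we find $R\in(0,R_0]$ such that each center is joined to $x_0$ by a path in $\{\rho\ge R\}$ of length $\ell\le d(y,x_0)+\gamma$. Choose $r>0$ so small that $R\le(1+\gamma)(R-2r)$ and $g>0$ on $\overline B(x_0,2r)$.

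Take $\varphi\in C_c^\infty(B(x_0,2r))$ equal to $1$ on $B(x_0,r)$. For a small $c>0$ independent of $m$ we have $(\mu^2-\Delta)(c\mu^{-2}\varphi)\le g$. Hence $p_m\ge c\mu^{-2}$ in $B(x_0,r)$. We apply \eqref{barrier} along the path in $N\le1+\ell/(R-2r)$ steps, and once more in $B(y,R_0)$. This gives
\[
p_m(x)\ge c\,\mu^{-2}r^Ne^{-\kappa(NR+R_0)}\min(\rho(x),R_0).
\]
Here $N$ and $\kappa-m$ are bounded independently of $x$ and $m$, and $NR+R_0\le d(x,x_0)+(D+6)\gamma$. It remains to take $(D+6)\gamma<\epsilon$.
\end{proof}

In one dimension we will also solve the equation with $x$ as the evolution variable, a classical device (see e.g. \cite{zua}). Over a short distance this preserves order.

\begin{lem}\label{side}
Let $\Omega=(0,l)$, $0<\delta<l$ and $\delta\|h\|_\infty\le1/3$. There is a Borel function $G$ with $1/4\le G(x,s)\le3/4$ for $|s|\le x\le\delta$ such that, for every $\alpha\in L^2_{loc}(\R)$,
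\[
Z_\alpha(x,t)=\int_{-x}^xG(x,s)\,\alpha(t-s)\,ds
\]
is the solution in $H^1_{loc}([0,\delta]\times\R)$ of $LZ=0$, $Z(0,\cdot)=0$, $Z_x(0,\cdot)=\alpha$. Uniqueness holds in each characteristic triangle based on $\{x=0\}$.
\end{lem}

\begin{proof}
The problem $Z_{xx}=Z_{tt}+h(x)Z_t$ is well posed in the local energy space, with $x$ as time. Since $h$ does not depend on $t$, d'Alembert's formula reads $Z=\frac12\int_{t-x}^{t+x}\alpha+\mathcal KZ$, where
\[
\mathcal KZ(x,t)=\frac12\int_0^xh(\xi)\big(Z(\xi,t+x-\xi)-Z(\xi,t-x+\xi)\big)\,d\xi .
\]
On bounded Borel functions, in the strip or in a characteristic triangle, $\mathcal K$ has norm at most $1/3$. It commutes with translations in $t$ and preserves the property of vanishing for $|t|>x$. Set $G_0=\frac12{\bf 1}_{\{|t|\le x\}}$ and $G=\sum_{j\ge0}\mathcal K^jG_0$. Then $|G-G_0|\le1/4$, and $Z_\alpha$ is the only locally bounded solution of the integral equation.
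\end{proof}

\subsection{Positivity in the domain of influence}

We first make the solution positive at finitely many points. The tool is a short and strong pulse, as in \cite{kha03}, \cite[Theorem 1]{ouz19} and \cite{poz,bpp}.

\begin{lem}\label{sign}
Let $y_0\in X$ and $\tau>0$. Let $B_1,\dots,B_N$ be open subsets of $\Omega$ in none of which $y_0$ vanishes identically. Then there are $s\in(0,\tau)$, points $x_j\in B_j$ and $q\in C_c^\infty(\bigcup_jB_j\times(0,s))$ such that the solution of $Lw=qw$ with initial state $y_0$ satisfies $w(x_j,s)>0$ for all $j$. Its state is continuous in time with values in $X$.
\end{lem}

\begin{proof}
The last assertion holds for any such $q$, because $(w_1,w_2)\mapsto(0,q(t)w_1)$ is a continuous family of bounded operators on $X$.

Let $w^0$ solve $Lw^0=0$ with initial state $y_0$. For a suitable $\varphi_j\in C_c^\infty(B_j)$, the $C^1$ function $t\mapsto\int w^0(t)\varphi_j$ has a nonzero value or a nonzero derivative at $0$. So there is $t_0\in(0,\tau)$ such that the continuous function $w^0(t_0)$ vanishes identically in no $B_j$. Choose nonzero functions $0\le\psi_j\in C_c^\infty(B_j\cap\{w^0(t_0)\ne0\})$, and define the smooth function $a=\operatorname{sign}(w^0(t_0))\sum_j\psi_j$.

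Let $z$ solve $Lz=0$ with state $(0,aw^0(t_0))$ at time $t_0$. Since $\int aw^0(t_0)\psi_j>0$, there is $s\in(t_0,\tau)$ with $\int z(s)\psi_j>0$ for all $j$. Fix $M$ such that $\int(w^0+Mz)(s)\psi_j>0$ for all $j$.

Take $\beta\in C_c^\infty(0,1)$ with integral $1$, and let $w_\epsilon$ be the solution associated with
\[
q_\epsilon(x,t)=M\epsilon^{-1}\beta\big((t-t_0)/\epsilon\big)\,a(x).
\]
These potentials are bounded in $L^1(0,s;L^\infty(\Omega))$, so the energy of $w_\epsilon$ is bounded. Therefore $\|w_\epsilon(t)-w^0(t_0)\|_{L^2}\le C\epsilon$ on $[t_0,t_0+\epsilon]$. The variation of constants formula now gives $w_\epsilon(s)\to(w^0+Mz)(s)$ in $H_0^1$. Thus $\int w_\epsilon(s)\psi_j>0$ for all $j$ when $\epsilon$ is small.
\end{proof}

The key step spreads this positivity at the speed of the waves, without any control outside a small set.

\begin{prop}\label{pos}
Let $y_0\in X$, and let $O\subset\Omega$ be an open set in which $y_0$ does not vanish identically. Let $K$ be the closure of $O\cap\supp y_0$, and let $T,\eta>0$. There is a compact set $\Gamma\subset O$ such that, for every $\delta>0$, some admissible function $w$ with initial state $y_0$ has the following properties:

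(i) $(w,w_t)\in C([0,T];X)$, and $Lw=qw$ with $q$ bounded and $q=0$ for $x\notin\Gamma$;

(ii) $w(x,t)\ge\rho(x)$ whenever $d(x,K)+\eta\le t\le T$ and, if $n=1$, $\rho(x)\ge\delta$.
\end{prop}

\begin{proof}
{\bf Step 1. The source.} Cover $K$ by finitely many sets $\{d(\cdot,a_j)<\eta/8\}$ with $a_j\in K$, and let $B_j$ be their intersections with $O$. Lemma \ref{sign} gives $s<\eta/4$, points $x_j\in B_j$ and a solution $\bar w$ of $L\bar w=\bar q\bar w$, with $\bar q=0$ for $t\ge s$ and $\bar w(x_j,s)>0$. The function $d_*(x)=\min_jd(x,x_j)$ satisfies $d_*\le d(\cdot,K)+\eta/4$.

By continuity there are $\sigma\in(0,\eta/8]$ and $c>0$ such that $\Gamma_0=\bigcup_j\overline B(x_j,\sigma)\subset O$ and
\begin{equation}\label{seed}
\bar w\ge c\quad\text{on }\Gamma_0\times[s,s+5\sigma].
\end{equation}
Let $\Gamma$ be the union of $\Gamma_0$ and the spatial projection of $\supp\bar q$. Take $0\le g\in C_c^\infty(\Omega)$ supported in $\Gamma_0$, with $g(x_j)>0$ for all $j$. Take a smooth $\theta\ge0$ with $\theta=0$ for $t\le s+\sigma/2$ and $\theta=1$ for $t\ge s+\sigma$. Let $W$ be the solution with zero initial state of
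\[
LW=\theta(t)\,e^{m(t-s-2\sigma)}g(x),
\]
and set $w=\bar w+W$. Since $(0,g)\in X$, we have $(w,w_t)\in C([0,T];X)$.

{\bf Step 2. A lower bound for $W$.} With $p_m$ as in Lemma \ref{ell}, $L(e^{mt}p_m)=e^{mt}g$. So $z=W-\theta e^{m(t-s-2\sigma)}p_m$ vanishes for $t\le s$ and on $\partial\Omega$, and
\[
Lz=F:=-\big(\theta''+(2m+h)\theta'\big)e^{m(t-s-2\sigma)}p_m .
\]
On the support of $F$ the exponential is at most $e^{-m\sigma}$. The functions $p_m$ are bounded in $L^2$, and for $n\ge2$ each of their Sobolev norms grows at most polynomially in $m$, by elliptic regularity. Hence, as $m\to\infty$, each $\partial_t^jF$ tends to $0$ uniformly in time in $L^2(\Omega)$, and in every $H^i(\Omega)$ if $n\ge2$.

The energy estimate gives $\partial_t^jz\to0$ in $C([0,T];H_0^1)$ for every $j$. We apply elliptic regularity to $\Delta z=z_{tt}+hz_t-F$. If $n=1$, one application suffices because $H^2\subset C^1$. If $n\ge2$, we iterate, using also the time derivatives of this identity. In both cases $z\to0$ in $C([0,T];C^1(\Ob))$, so $|z|\le\epsilon_m\rho$ with $\epsilon_m\to0$. Lemma \ref{ell}, applied at each $x_j$ with $\epsilon=\sigma$, yields for large $m$
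\begin{equation}\label{lower}
W(x,t)\ge\Big(\theta(t)\,e^{m(t-s-3\sigma-d_*(x))}-\epsilon_m\Big)\rho(x).
\end{equation}

{\bf Step 3. Conclusion.} We may decrease $\delta$ so that $\rho\ge\delta$ on $\Gamma_0$. We have $|\bar w|\le C\rho$, everywhere if $n\ge2$ and on $\{\rho\ge\delta\}$ if $n=1$, with $C$ independent of $m$. At these points, \eqref{lower} gives for large $m$
\[
w\ge(e^{m\sigma}-\epsilon_m-C)\rho\ge\rho\qquad\text{if } t\ge s+4\sigma+d_*(x).
\]
This proves (ii), since $s+4\sigma+d_*\le d(\cdot,K)+\eta$.

As $d_*\le\sigma$ on $\Gamma_0$, it also shows that $w\ge\delta$ on $\Gamma_0$ for $t\ge s+5\sigma$. For $s\le t\le s+5\sigma$, \eqref{seed} and \eqref{lower} give $w\ge c-\epsilon_m\rho\ge c/2$ on $\Gamma_0$. Thus (i) holds with $q=\bar q$ for $t\le s$ and $q={\bf 1}_{\Gamma_0}LW/w$ for $t>s$.
\end{proof}

\section{Exact controllability}

For nonzero states $y_0,y_1$ we write $K_i=\supp y_i$ and $d_i=d(\cdot,K_i)$. The time in \eqref{Tstar} is then $T^*=\max_{\Ob}(d_0+d_1)$.

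\subsection{Globally distributed controls}

We can now prove the main result.

\begin{theorem}\label{main}
Let $n\ge1$, and assume $(\mathcal P_1)$ and $(\mathcal P_2)$. For all $y_0,y_1\in X\setminus\{0\}$ and every $T>T^*(y_0,y_1)$, there is a control $v\in\mathcal U$ for which the solution of \eqref{wave} exists on $[0,T]$ and satisfies
\[
(w(T),w_t(T))=y_1 .
\]
In particular, every $T>2D$ works for all such pairs, and every $T>0$ works if both states have support $\Ob$.
\end{theorem}

\begin{proof}
By \eqref{control}, it suffices to join $y_0$ to $y_1$ by an admissible function. Put $\eta=(T-T^*)/8$. By Lemma \ref{cut} there is $\psi\in\mathcal N$ with $|\psi-\frac12(d_0+T-d_1)|\le\eta$. If $n=1$ we take $\psi$ constant near each endpoint. Then $d_0+3\eta\le\psi\le T-d_1-3\eta$, so that
\[
\Sigma:=\{(x,t):|t-\psi(x)|\le2\eta\}\subset\{(x,t):d_0(x)+\eta\le t\le T-d_1(x)-\eta\}.
\]
We apply Proposition \ref{pos} with $O=\Omega$, forward from $y_0$ at time $0$ and backward from $y_1$ at time $T$. This gives compact sets $\Gamma^\pm\subset\Omega$ and functions $w^\pm$ with $Lw^\pm=q^\pm w^\pm$. For $n=1$, the parameter $\delta$ will be specified below.

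Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\eta]$ and to $0$ on $[\eta,\infty)$. Set $\chi(x,t)=\chi_0(t-\psi(x))$ and
\[
\tilde w=\chi w^++(1-\chi)w^- .
\]
This function has the states $y_0$ and $y_1$ at times $0$ and $T$. It equals $w^+$ for $t\le\psi-\eta$ and $w^-$ for $t\ge\psi+\eta$, so admissibility only has to be checked in $\Sigma$. We have
\begin{equation}\label{glue}
L\tilde w=\chi q^+w^++(1-\chi)q^-w^-+[L,\chi](w^+-w^-).
\end{equation}

{\bf Case 1.} $n\ge2$. In $\Sigma$ we have $w^\pm\ge\rho$, hence $\tilde w\ge\rho$. On the other hand $|w^\pm|\le C\rho$, so \eqref{glue} and Lemma \ref{cut} give $|L\tilde w|\le C\rho$. Therefore $L\tilde w/\tilde w$ is bounded in $\Sigma$, and $\tilde w$ is admissible.

{\bf Case 2.} $n=1$ and $\Omega=(0,l)$. Fix $0<\delta<\frac12\min(\eta,l)$ with $\delta\|h\|_\infty\le1/3$. We take it so small that $[0,\delta]$ and $[l-\delta,l]$ do not meet $\Gamma^\pm$ and that $\psi$ is constant on each of them. We use Proposition \ref{pos} with the parameter $\delta/2$. Then $w^\pm\ge\delta/2$ in $\Sigma\cap\{\rho\ge\delta/2\}$, and $L\tilde w\in L^2(Q)$ by \eqref{glue}. We now modify $\tilde w$ so that no control is needed near the endpoints.

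Let $t_*=\psi(0)$ and $\Pi=[0,\delta]\times[t_*-2\eta,t_*+2\eta]$. The traces $\alpha^\pm=w_x^\pm(0,\cdot)$ belong to $L^2(0,T)$, as for any solution in the energy class \cite{lions}. By Lemma \ref{side}, $w^\pm=Z_{\alpha^\pm}$ in $\Pi$. Define
\[
\alpha(t)=\begin{cases}
\alpha^+(t), & t<t_*-\delta,\\
\max(\alpha^+(t),\alpha^-(t)), & |t-t_*|\le\delta,\\
\alpha^-(t), & t>t_*+\delta.
\end{cases}
\]
The kernel $G$ is positive, and $Z_\alpha(x,t)$ only involves the values of $\alpha$ on $[t-\delta,t+\delta]$. So in $\Pi$ we have
\[
Z_\alpha\ge w^+\ \text{ for } t\le t_*,\qquad Z_\alpha\ge w^-\ \text{ for } t\ge t_*,\qquad Z_\alpha=\tilde w\ \text{ for } |t-t_*|\ge\eta .
\]
Let $\zeta:[0,\delta]\to[0,1]$ be smooth, equal to $1$ on $[0,\delta/2]$ and to $0$ near $\delta$. Replace $\tilde w$ in $\Pi$ by $\zeta Z_\alpha+(1-\zeta)\tilde w$, make the same change at $x=l$, and call the result $w$.

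The function $w$ is bounded, belongs to $H^1(Q)$, vanishes at the endpoints and satisfies $Lw\in L^2(Q)$. It agrees with $\tilde w$ for $|t-\psi(x)|\ge\eta$, in particular near $t=0$ and $t=T$. By uniqueness of weak solutions of the linear equation, it lies in the energy class. In $\Sigma$ we have $Lw=0$ where $\rho<\delta/2$, and $w\ge\delta/2$ elsewhere. Hence $Lw=qw$ with $q\in L^2(Q)$.
\end{proof}

\begin{remark}
For $n=1$ and pointwise nonlinearities satisfying $(\mathcal P_2)$, Theorem \ref{main} gives the conclusion of \cite[Theorem 4]{ouz19} without its five structural assumptions. It does so for every nonzero target in $H$ and every $T>2l$. We do not estimate the size of the control, and we do not treat the critical time $T=T^*$.
\end{remark}

\subsection{Optimality}

We begin with a standard weighted energy estimate. In this subsection $\|\cdot\|$ is the norm of $L^2(\Omega)$.

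\begin{lem}\label{weight}
Let $w$ be a solution in the energy class of $Lw=qw$, $q\in\mathcal U$, with initial state $(w_1,w_2)$. Let $\varphi$ be Lipschitz with $|\nabla\varphi|\le1$, and set $e_\lambda=e^{\lambda(\varphi(x)-t)}$. There is $C$ such that, for all $\lambda\ge1$ and $t\in[0,T]$,
\[
\lambda\|(e_\lambda w)(t)\|\le C\big(\lambda\|e^{\lambda\varphi}w_1\|+\|e^{\lambda\varphi}\nabla w_1\|+\|e^{\lambda\varphi}w_2\|\big).
\]
\end{lem}

\begin{proof}
Let $E(t)=\int e_\lambda^2(w_t^2+|\nabla w|^2)$ and $M(t)=\lambda^2\|e^{\lambda\varphi}w_1\|^2+\sup_{[0,t]}E$. From $(\partial_t+\lambda)(e_\lambda w)=e_\lambda w_t$ we get $\lambda\|e_\lambda w\|\le2M^{1/2}$, and hence $\|e_\lambda w\|_{H^1}\le CM^{1/2}$. Moreover,
\[
E'=-2\lambda\int e_\lambda^2\big(w_t^2+|\nabla w|^2+2w_t\nabla\varphi\cdot\nabla w\big)+2\int e_\lambda^2w_t(qw-hw_t).
\]
The first term is nonpositive. The second is at most $C(1+|q(t)|_*)M(t)$, where $|\cdot|_*$ is the $L^2$ norm if $n=1$ and the $L^\infty$ norm otherwise. Gronwall's inequality gives $M(T)\le CM(0)$.
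\end{proof}

Suppose that a solution joins $y_0$ to $y_1$. Taking $\varphi=d_0$, letting $\lambda\to\infty$, and then reversing time, we obtain the finite speed of propagation:
\begin{equation}\label{speed}
\supp(w,w_t)(t)\subset\{d_0\le t\}\cap\{d_1\le T-t\}.
\end{equation}
At $t=0$ and $t=T$, this only bounds $T$ from below by the Hausdorff distance between the supports. Part (ii) of the next theorem explains why the sum $d_0+d_1$ appears in \eqref{Tstar}: a wave front cannot be stopped.

\begin{theorem}\label{time}
Assume $(\mathcal P_1)$ and $(\mathcal P_2)$. Suppose that a control $v\in\mathcal U$ steers $y_0\in X\setminus\{0\}$ to $y_1\in X\setminus\{0\}$ at a time $T>0$.

(i) We have $T\ge\max(\max_{K_1}d_0,\max_{K_0}d_1)$. In particular, $T\ge T^*$ if $K_0$ or $K_1$ equals $\Ob$.

(ii) Let $\Omega$ be convex and $h$ smooth. Let $y_0=(0,(r^2-|x-a|^2)_+^k)$, where $\overline B(a,r)\subset\Omega$. Then, whatever the target, either $T\ge T^*$ or $T=\max_{K_1}d_0$. Consequently, no time $T<2D$ works for all pairs of nonzero states of $X$.
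\end{theorem}

\begin{proof}
Part (i) is \eqref{speed} at $t=T$ and $t=0$.

For (ii), write $Lw=qw$, $y_0=(0,w_2)$ and $\varphi(x)=|x-a|-r$, so that $d_0=\varphi_+$. We claim that
\begin{equation}\label{front}
x_*\in\Omega,\quad 0<t_*:=d_0(x_*)\le T\quad\Longrightarrow\quad x_*\in\supp(w,w_t)(t_*).
\end{equation}
Suppose instead that the state at time $t_*$ vanishes near $x_*$. Let $x'$ be the point where the segment $[a,x_*]$ meets $\partial B(a,r)$. Let $b$ solve the transport equation
\[
2b_t+2\nabla\varphi\cdot\nabla b+(\Delta\varphi-h)b=0,
\]
with $b(\cdot,0)\ge0$ smooth, positive at $x'$ and supported very near $x'$. The support of $b$ moves radially at unit speed. By convexity it stays in a compact subset of $\Omega\setminus\{a\}$ up to time $t_*$, and at that time it lies where the state vanishes.

For $L^*=\partial_t^2-h\partial_t-\Delta$, the transport equation and $|\nabla\varphi|=1$ give $L^*(e_\lambda b)=e_\lambda L^*b$. Testing the equation against $e_\lambda b$, we find
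\[
\int_\Omega w_2\,e^{\lambda\varphi}b(x,0)\,dx=\int_0^{t_*}\!\!\int_\Omega e_\lambda w\,(L^*b-qb)\,dx\,dt .
\]
In $B(a,r)$ the function $w_2$ is comparable to $|\varphi|^k$. So for large $\lambda$ the left side is at least $c\lambda^{-k-1}$, while $\|e^{\lambda\varphi}w_2\|=O(\lambda^{-k-1/2})$. By Lemma \ref{weight}, the right side is $O(\lambda^{-k-3/2})$. This contradiction proves \eqref{front}.

By \eqref{speed} and \eqref{front}, $d_0+d_1\le T$ at every point of $\Omega$ where $0<d_0\le T$. By (i), this also holds where $d_0=0$. If $T\ge\max_{\Ob}d_0$, it follows that $T\ge T^*$. Otherwise there is $x_*\in\Omega$ with $d_0(x_*)=T$. Then $x_*\in K_1$ by \eqref{front}, and (i) gives $T=\max_{K_1}d_0$.

Finally, take $y_1=y_0$. The second alternative is then excluded, so $T\ge2\max_{\Ob}d_0$. This bound tends to $2D$ as $r\to0$ and $a$ approaches an endpoint of a diameter.
\end{proof}

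We next show that the one-dimensional statement, with $X=H$ and $\mathcal U=L^2(Q)$, is false for $n=2$. The conclusion resembles the obstruction of \cite{bms} for scalar controls, but the cause is different. Whispering gallery modes concentrate at the boundary, where the factor $w$ in $vw$ is small.

\begin{theorem}\label{disc}
Let $\Omega$ be the unit disc and $h=0$. Let $f$ satisfy $(\mathcal P_2)$ with a global Lipschitz constant, and let $y_0\in H$. Consider all solutions of \eqref{wave} in the energy class, bounded or not, for all $T>0$ and all $v\in L^2(Q)$. Their final states form a meagre subset of $H$.
\end{theorem}

\begin{proof}
Let $\omega_j$ be the first positive zero of the Bessel function $J_j$, $j\ge1$. It is classical that $\omega_j=j+O(j^{1/3})$ \cite[Chapter XV]{wat}. Let $\phi_j=R_j(r)\cos j\vartheta$ be the corresponding normalized Dirichlet eigenfunction. From $\|\phi_j\|=1$ and $\|\nabla\phi_j\|^2=\omega_j^2$ we get
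\[
\pi\int_0^1(r^{-2}-1)R_j^2\,r\,dr\le\frac{\omega_j^2-j^2}{j^2}\le Cj^{-2/3}.
\]
For $u\in H_0^1(\Omega)$, the Cauchy--Schwarz inequality along radii gives
\[
\int_0^{2\pi}u(r,\vartheta)^2\,d\vartheta\le\log(1/r)\|\nabla u\|^2\le(r^{-2}-1)\|\nabla u\|^2.
\]
Hence $\|u\phi_j\|\le Cj^{-1/3}\|\nabla u\|$.

Set $c_j(w_1,w_2)=\int(w_2+i\omega_jw_1)\phi_j$, so that $c_j(y)\to0$ for each $y\in H$. A solution satisfies $Lw=qw$ with $q\in L^2(Q)$, and along it $c_j'=i\omega_jc_j+\int qw\phi_j$. Its final state therefore belongs, for some integer $M$, to the closed set
\[
F_M=\big\{y\in H:\ |c_j(y)|\le|c_j(y_0)|+Mj^{-1/3}\ \text{for all } j\big\}.
\]
For any $y\in H$ and $\epsilon>0$, the state $y+(0,\epsilon\phi_j)$ lies outside $F_M$ when $j$ is large. So each $F_M$ has empty interior.
\end{proof}

\subsection{Locally distributed controls}

In this subsection $h=0$, and the control must vanish outside a nonempty open set $O\subset\Omega$. We assume:

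\medskip\noindent
$(\mathcal P_3)$: there are $T_0>0$ and an open set $O'\subset O$, at positive distance from $\Omega\setminus O$, such that the Dirichlet problem for $z_{tt}=\Delta z+{\bf 1}_{O'}u$ is exactly controllable in $H$ at time $T_0$, with $L^2$ controls $u$.

\medskip
For $n=1$ this holds for every $O$ (see \cite{zua}), and we then choose $\overline{O'}\subset O$. For $n\ge2$ it holds if $O$ is the intersection of $\Omega$ with a neighborhood of the closure of $\{x\in\partial\Omega:(x-x_0)\cdot\nu(x)>0\}$, for some $x_0\in\R^n$ \cite{lions}. More general geometric conditions on $O'$ are given in \cite{blr}.

We need additive controls with pointwise bounds. Regular controls for regular data were constructed in \cite{dl,ez}, and such controls are used in \cite{pz} to respect positivity constraints. The version below has a short direct proof.

\begin{lem}\label{add}
Assume $h=0$ and $(\mathcal P_3)$, and let $T_1=T_0+2$. There is $C_1$ such that every $y\in X$ is joined to $0$ on $[0,T_1]$ by a bounded function $z$ of the energy class with the following properties.

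If $n=1$: $Lz\in L^2$, $Lz=0$ for $x\notin O'$, and $|z|\le C_1\|y\|_X\,\rho$ for $x\in O'$.

If $n\ge2$: $Lz=0$ for $x\notin O$, and $|z|+|Lz|\le C_1\|y\|_X\,\rho$ everywhere.
\end{lem}

\begin{proof}
For $\xi\in H$, define $Z[\xi]$ on $\Omega\times\R$ as follows. Its state is $S(t)\xi$ for $t\le1$. It is steered to rest during $[1,1+T_0]$ by the control of minimal norm, and it vanishes afterwards. Its state is bounded in $H$ by $C\|\xi\|_H$. If $n=1$, the function $z=Z[y]$ has the required properties.

Let $n\ge2$, and let $z^0$ be the solution with state $S(t)y$. Take $\vartheta\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $\beta(t)=\vartheta(t)t_+^{k-1}/(k-1)!$. Then $\beta^{(k)}+\gamma$ is the Dirac mass at $0$ for some $\gamma\in C_c^\infty(0,1)$. Using convolution in time, set
\[
Z=\beta*Z[A^ky]+\gamma*Z[y].
\]
For $t\le1$ we have $Z[A^ky]=\partial_t^kz^0$, so $Z=z^0$ there. Moreover $Z=0$ for $t\ge T_1$, and $LZ=0$ for $x\notin O'$.

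The derivatives of $\beta$ up to order $k$ are finite measures. Hence $(Z,Z_t)$ is bounded in $C^k(\R;H)$ by $C\|y\|_X$. Away from $\overline{O'}$, we apply local elliptic regularity up to the boundary to $\Delta\partial_t^jZ=\partial_t^{j+2}Z$, for $j=k-1,\dots,0$ in turn. It shows that $(Z,Z_t)$ is bounded by $C\|y\|_X$ in $H^{k+1}\times H^k$, and so in $C^2\times C^1$, at any fixed positive distance from $O'$.

Composing a function given by Lemma \ref{cut}(i) with a smooth step function, we obtain $\zeta\in\mathcal N$ equal to $1$ near $\overline{O'}$ and to $0$ near $\overline{\Omega\setminus O}$. Let $\theta$ be smooth, with $\theta=1$ for $t\le1$ and $\theta=0$ for $t\ge2$. Then $z=(1-\zeta)Z+\zeta\theta z^0$ joins $y$ to $0$, and
\[
Lz=[L,1-\zeta]Z+[L,\zeta\theta]z^0 .
\]
This vanishes for $x\notin O$, and Lemma \ref{cut}(ii) gives its bound. The bound on $z$ follows from its $C^1$ bound.
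\end{proof}

\begin{theorem}\label{local}
Let $n\ge1$ and $h=0$. Assume $(\mathcal P_2)$ and $(\mathcal P_3)$, and that $f(x,t,s)=0$ for $x\notin O$. There is a time $T_O$, depending only on $\Omega$ and $O$, with the following property. For every $T\ge T_O$ and all $y_0,y_1\in X\setminus\{0\}$, some control $v\in\mathcal U$ vanishing for $x\notin O$ steers \eqref{wave} from $y_0$ to $y_1$ at time $T$.
\end{theorem}

\begin{proof}
All the potentials $q$ below vanish for $x\notin O$, and hence so does the control \eqref{control}.

Fix a nonzero $g\ge0$ in $C_c^\infty(O')$, and let $p\in H_0^1(\Omega)$ solve $-\Delta p=g$. By Hopf's lemma, $p\ge c_0\rho$ for some $c_0>0$. Put $V=g/p\in C_c^\infty(O')$. Each state $(\Lambda p,0)$ is an equilibrium of $Lw=Vw$.

We will join $y_0$ to $(\Lambda p,0)$, for every sufficiently large $\Lambda$, in a time independent of $y_0$ and $\Lambda$. This is enough. Indeed, by time reversal, $(\Lambda p,0)$ can then be joined to $y_1$ for large $\Lambda$, and in between we may wait at the equilibrium as long as needed.

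{\bf Step 1. Creating a large fixed profile.} The solution $z^0$ with state $S(t)y_0$ cannot vanish in $O'\times(0,T_0)$. Otherwise its energy inner product with any solution of $Lz={\bf 1}_{O'}u$ would be constant, and steering $y_0$ to $0$ would give $y_0=0$. So at some time $t_0\le T_0$ the state of $z^0$ does not vanish identically in $O$.

We follow $z^0$ until $t_0$ and then apply Proposition \ref{pos} with $\eta=1$. With $T_2=T_0+D+2$, we obtain an admissible function $w$ on $[0,T_2]$ which has a final state $y\in X$ and satisfies $w\ge\rho$ on $\supp g\times[T_2-1,T_2]$.

Let $\theta\ge0$ be smooth, with $\theta=0$ for $t\le T_2-1$ and $\theta(T_2)=\theta'(T_2)=1$. For any $M>0$ the function $w+M\theta g$ is still admissible, because the added term is smooth, nonnegative and supported where $w$ has a positive lower bound. Its final state is $y+M(g,g)$.

{\bf Step 2. Approaching the equilibria.} The Dirichlet operator $P=-\Delta-V$ satisfies $Pp=0$ with $p>0$. So $0$ is its lowest eigenvalue, and it is simple. Since $V\in C_c^\infty(\Omega)$, we have
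\[
X=\mathcal D\big((1+P)^{(j+1)/2}\big)\times\mathcal D\big((1+P)^{j/2}\big)
\]
with equivalent norms, where $j=0$ if $n=1$ and $j=k$ otherwise. By the spectral theorem, the solution of $w_{tt}+Pw=0$ starting from $(g,g)$ has the state
\[
b(1+t)(p,0)+\xi(t),\qquad b=\frac{\int gp}{\int p^2}>0,\qquad C_0:=\sup_{t\ge0}\|\xi(t)\|_X<\infty .
\]
Fix $\tau>0$ with $c_0b(1+\tau)\ge2C_1(C_0+1)$, and apply the potential $V$ during a time $\tau$. The state $y+M(g,g)$ is carried to $(\Lambda p,0)+y'$, where $\Lambda=Mb(1+\tau)$. Since $y$ does not depend on $M$, we have $\|y'\|_X\le M(C_0+1)$ for all large $M$. Thus $C_1\|y'\|_X\le c_0\Lambda/2$.

{\bf Step 3. Exact steering.} Let $z$ be given by Lemma \ref{add} for the state $y'$, and put $w=\Lambda p+z$. Then $Lw=\Lambda g+Lz$ vanishes for $x\notin O$. If $n\ge2$, we have $w\ge c_0\Lambda\rho/2$ and $|Lw|\le C\rho$. If $n=1$, $Lw$ is in $L^2$ and vanishes outside $O'$, and on $O'$ the function $w$ has a positive lower bound. In both cases $w$ is admissible and ends at $(\Lambda p,0)$. The theorem follows with $T_O=2(T_2+\tau+T_1)$.
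\end{proof}

\begin{remark}
In particular, the string $w_{tt}=w_{xx}+v(x,t)w$ is exactly controllable between any two nonzero finite-energy states, in a uniform time, by $L^2$ controls supported in an arbitrarily small fixed interval. The time $T_O$ is not claimed to be optimal.
\end{remark}

\subsection{Example}

Take $\Omega=(0,3)$, $h={\bf 1}_{(1,2)}$ and the focusing nonlinearity $f(w)=w^5$. Let
\[
y_0=\big(\sin(2\pi x)\,{\bf 1}_{(0,1)},\,0\big),\qquad y_1=\big(0,\,{\bf 1}_{(2,3)}\big).
\]
The target has zero displacement and nonzero velocity, and $f$ is not globally Lipschitz. The results of \cite{ouz19} therefore do not apply. Here $d_0(x)=(x-1)_+$ and $d_1(x)=(2-x)_+$, so $T^*=2$. By Theorem \ref{main}, $y_1$ is reached exactly at every time $T>2$ with a control in $L^2(Q)$. By Theorem \ref{time}(i), it cannot be reached at any time $T<2$.

\end{document}
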